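# Bayesian multiple regression with randomly placed errors in GWAS summary statistics

Claude

*Autonomous unpublished manuscript*

## Abstract

One wrong entry can ruin a Bayesian analysis of summary statistics from a genome-wide association study (GWAS). Here we show how to limit the damage for every pattern of linkage disequilibrium (LD). We work in the "Regression with Summary Statistics" (RSS) model with a known LD matrix and a correctly specified prior. Each statistic is replaced, independently with probability $\epsilon<1/2$, by an arbitrary value, and we repair the data by a convex program. For independent symmetric effects with finite variance, the expected Kullback–Leibler divergence of the repaired posterior from the error-free posterior is at most $2\epsilon p\log(e/\epsilon)+2nh^2_\epsilon$. Here $n$ is the sample size, $p$ the number of SNPs, and $h^2_\epsilon$ the heritability carried by the two $\epsilon$-tails of the effect distributions. For independent normal effects the repair is a quadratic program. If the signal per SNP is bounded and $\epsilon$ stays away from $1/2$, its cost in prediction is of order $\epsilon$ times the error-free Bayes risk, up to a logarithm. For identically distributed normal effects and $n/p\to\infty$, we characterize the LD matrices for which every error rate below $1/2$ has vanishing cost.

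**Key words and phrases.** Summary statistics; Bayesian regression; quality control; linkage disequilibrium; robustness; heritability.

## 1. Introduction

Zhu and Stephens (2017) link the single-SNP estimates $\hat\beta$ of a GWAS to the multiple regression coefficients $\beta$ through the RSS likelihood. After each SNP is rescaled to have standard error $n^{-1/2}$, their model is

$$\hat\beta\mid\beta\sim\mathcal N(R\beta,\;R/n),\tag{1.1}$$

where $R$ is the $p\times p$ correlation (LD) matrix. Suppose that the analyst knows $R$ but receives only a reported vector $\tilde\beta$, with

$$\tilde\beta_j=\hat\beta_j\qquad\text{for } j\notin O.\tag{1.2}$$

Each SNP falls in the unknown set $O$ with probability $\epsilon\in(0,1/2)$, independently of the other SNPs and of $(\beta,\hat\beta)$. The values reported on $O$ are arbitrary, and may depend on $\beta$, $\hat\beta$ and $O$. We ask: *how much of the error-free analysis can be recovered from $\tilde\beta$?*

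The question matters because published summary data contain flipped alleles, mislabeled variants and unexplained anomalies, which their users cannot trace. Zhu and Stephens show that a small discrepancy between two SNPs in complete LD can produce a Bayes factor above $10^{172}$. They single out reliability as perhaps the hardest part of working with summary data, and propose a leave-one-out diagnostic without claiming a guarantee.

We propose a convex repair and prove four kinds of result, all for effects drawn from the prior. The upper bounds place no condition on $R$.

- For independent symmetric effects with finite variance, we bound the damage to the whole posterior and to the estimate of heritability (Theorem 3.1, Corollary 3.2).
- For independent normal effects with bounded signal per SNP, we come within a logarithmic factor of the error-free Bayes risk at every fixed $\epsilon<1/2$ (Theorem 3.3).
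- For normal mixture priors with variances $O(1/p)$, and $p=O(n)$, a vanishing error rate costs only a vanishing fraction of the sample and a vanishing additive error (Theorem 3.4).
- For the prior of Zhu and Stephens with a polygenic component, the part of the damage that persists as $n\to\infty$ decays exponentially in the eigenvalues of $R$ (Theorem 4.1). Lower bounds show that this form cannot be improved in general (Proposition 4.2).

Many tools now look for disagreement between summary statistics and LD [Chen, Wu et al. (2021), Kanai et al. (2022), Zou et al. (2022), Yang et al. (2023)]. Dun et al. (2024) instead project the statistics onto the column space of the LD matrix. We know of no guarantee for these methods when a positive fraction of the entries is wrong.

The closest mathematical work concerns regression with corrupted responses. Candès and Tao (2005) correct errors by $\ell_1$ minimization under restricted isometry, a condition that LD need not satisfy. Chen, Koehler, Moitra and Yau (2021) and Diakonikolas, Park and Tzamos (2021) showed that randomly placed errors can be handled under very weak conditions on the design. They estimate a coefficient vector from responses whose noise is independent or absent. In (1.1) the noise is correlated through $R$ itself, and the natural loss weights the fitted values by $R^{-1}$. We also aim at a posterior distribution, and compare with the Bayes risk for the given $R$.

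## 2. Repair of summary data

Write $\|u\|_M^2=u^\top Mu$, $b:=1-2\epsilon$ and $\ell:=\log(1/\epsilon)$. The letters $C$ and $c$ denote positive absolute constants. The matrix $R$ is positive semidefinite with unit diagonal.

Let the prior $\Pi$ be symmetric under $\beta\mapsto-\beta$. For $v\in\mathbb R^p$ define

$$F(v):=\frac1n\log\int\exp\Big(nv^\top\beta-\frac n2\|\beta\|_R^2\Big)\,\Pi(d\beta).\tag{2.1}$$

We assume that $F$ is finite, which holds if $R$ is positive definite or $\Pi$ has normal tails. Normalizing the integrand gives the RSS posterior $\mu_v$ for data $v$. Its mean is $\nabla F(v)$.

Given bounds $B_1,\dots,B_p>0$, the repaired statistics are

$$\check\beta\in\arg\min_v\Big\{F(v)+\sum_jB_j|v_j-\tilde\beta_j|\Big\}.\tag{2.2}$$

The function $F$ is convex and even, however multimodal the posterior may be. So (2.2) is a convex program and has a solution. Let $\mu:=\mu_{\hat\beta}$ be the error-free posterior and $\check\mu:=\mu_{\check\beta}$ the repaired posterior, with means $m$ and $\check m$.

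### 2.1. Intuition

The optimality conditions for (2.2) are

$$|\check m_j|\le B_j,\qquad(\check\beta_j-\tilde\beta_j)\,\check m_j=-B_j|\check\beta_j-\tilde\beta_j|.\tag{2.3}$$

Thus a statistic is changed only if its posterior mean sits at the bound. A wrong statistic can push its own coefficient as far as $\pm B_j$ and no further. Each correct statistic in LD with it can push back by a similar amount, and correct statistics are in the majority.

### 2.2. Connection with previous work

If $\Pi=\mathcal N(0,D)$, put $\Gamma:=R+(nD)^{-1}$. Then $\mu_v=\mathcal N(\Gamma^{-1}v,\Gamma^{-1}/n)$, and (2.3) says that

$$\check m=\arg\min_{|u_j|\le B_j}\Big\{\tfrac12u^\top\Gamma u-\tilde\beta^\top u\Big\}.\tag{2.4}$$

For diagonal $D$ this is the dual of a kernel regression with the loss of Huber (1964). For general priors, the duality between $\ell_1$ penalties and bounds on means is familiar from maximum entropy estimation [Dudík, Phillips and Schapire (2007)]. Our contribution is the analysis of (2.2) under (1.1) and (1.2).

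### 2.3. A comparison principle

Let $T$ contain each SNP independently with probability $2\epsilon$, and let $\eta_1,\dots,\eta_p$ be independent fair signs. These define a random face of the box:

$$\mathcal F:=\{u:\ u_j=\eta_jB_j\text{ for }j\in T,\ \ |u_j|\le B_j\text{ for }j\notin T\}.$$

**Proposition 2.1.** *For every value of $\hat\beta$ and every rule for choosing the wrong values,*

$$\mathrm E\big[\mathrm{KL}(\check\mu\,\|\,\mu)\mid\hat\beta\big]\le\mathrm E_{\mathcal F}\inf\big\{\mathrm{KL}(\nu\,\|\,\mu):\text{the mean of }\nu\text{ lies in }\mathcal F\big\}.\tag{2.5}$$

Errors with coordinated signs can align with the leading eigenvectors of $R$. Proposition 2.1 replaces them by twice as many errors with random signs, whose expected cost involves only the diagonal of $R$. This is why no condition on LD is needed. All proofs are in Appendix A.

## 3. Bayesian inference based on repaired data

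From now on $\beta\sim\Pi$, and $h^2:=\mathrm E\|\beta\|_R^2$ is the expected heritability. Every upper bound holds for all $R$ and all rules for choosing the wrong values.

### 3.1. The posterior distribution

Let $\chi_j$ be the quantile function of $\beta_j$, and define

$$B_j:=\frac1\epsilon\int_{1-\epsilon}^1\chi_j(u)\,du,\qquad h^2_\epsilon:=2\sum_j\int_{1-\epsilon}^1\chi_j(u)^2\,du.\tag{3.1}$$

**Theorem 3.1.** *Suppose the $\beta_j$ are independent, symmetric and nondegenerate, with finite variances. With the bounds (3.1),*

$$\mathrm E\,\mathrm{KL}(\check\mu\,\|\,\mu)\le2\epsilon p\log(e/\epsilon)+2nh^2_\epsilon.\tag{3.2}$$

For fixed hyperparameters this covers the prior used by Zhu and Stephens,

$$\beta_j\overset{\text{iid}}\sim\pi\,\mathcal N(0,\sigma_B^2+\sigma_P^2)+(1-\pi)\,\mathcal N(0,\sigma_P^2),\tag{3.3}$$

including its sparse case $\sigma_P=0$. With $\omega^2:=\sigma_B^2+\sigma_P^2$ we have $h_\epsilon^2\le Cp\omega^2\epsilon\ell$. So an error costs at most $C(1+n\omega^2)\ell$ nats on average, however large it is and however close $R$ is to singular.

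### 3.2. Estimating PVE

In our units, the summary-based proportion of variance explained (PVE) of Zhu and Stephens is $\|\beta\|_R^2$.

**Corollary 3.2.** *In Theorem 3.1, let $\mathcal K$ be the right side of (3.2) and $\delta:=(\sqrt{\mathcal K}+2)\sqrt{2/n}$. A draw $\beta'$ from $\check\mu$ satisfies*

$$\mathrm E\,\big|\,\|\beta'\|_R^2-\|\beta\|_R^2\,\big|\le\delta\big(2\sqrt{h^2+p/n}+\delta\big).$$

Under (3.3), with $p\omega^2$ and $p/n$ bounded, this is $O(\sqrt{\epsilon\ell}+n^{-1/2})$.

### 3.3. Prediction

The prediction loss of an estimate $u$ is $\|u-\beta\|_R^2$. Let $\mathrm{mmse}(n)$ be the Bayes risk from error-free data at sample size $n$.

**Theorem 3.3.** *Let $\Pi=\mathcal N(0,D)$ with $D$ diagonal and positive definite, and put $a:=n\max_jD_{jj}$. Let*

$$\Lambda:=\log\frac{h^2}{\epsilon\,\mathrm{mmse}(n)},\qquad B_j:=\frac{\sqrt{2\Lambda\,\mathrm{Var}(m_j)}}{b}.$$

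*Then the solution of (2.4) satisfies*

$$\mathrm E\|\check m-m\|_R^2\le\frac{10(1+a)\,\epsilon\,\Lambda}{(1-2\epsilon)^2}\;\mathrm{mmse}(n).\tag{3.4}$$

Suppose $a$ and $h^2$ are bounded. Then whenever error-free data allow consistent prediction, so do data in which 49% of the entries are wrong. Without repair the left side of (3.4) is unbounded, since the posterior mean is linear in the data.

The constant is small enough to be informative. The height analysis of Zhu and Stephens has $n=253{,}288$, $p=1{,}064{,}575$ and $h^2\approx0.52$, so equal prior variances give $a\approx0.12$. If $\epsilon=0.001$ and $\mathrm{mmse}(n)\ge h^2/10$, the right side of (3.4) is below 11% of the Bayes risk.

For mixture priors the Bayes risk can fall abruptly with $n$, so we compare with a slightly smaller sample.

**Theorem 3.4.** *Let $\Pi$ be any mixture of centered normal distributions with covariance matrices at most $\omega^2I$. Let $\epsilon\le1/4$ and $0<t<1$. There is an estimator $\bar m$, computed from $\tilde\beta$, with*

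$$\mathrm E\|\bar m-\beta\|_R^2\le\mathrm{mmse}\big((1-t)n\big)+\frac{Cp\omega^2\ell}{\sqrt t}\Big\{\epsilon\Big(1+\frac1{n\omega^2}\Big)\Big\}^{1/4}.$$

The estimator repairs the data by (2.4), adds a little noise, and averages posterior means under a truncation of $\Pi$. Dependent inclusion indicators and hyperpriors on $\pi$ are allowed.

## 4. The role of LD

### 4.1. Error correction

As $n$ grows the sampling noise disappears, but the errors do not. What remains depends on the redundancy among SNPs, which is measured by the eigenvalues $\lambda_1,\dots,\lambda_p$ of $R$.

**Theorem 4.1.** *Let $\Pi$ be (3.3) with $\sigma_P>0$, and take $B_j:=6\omega\sqrt\ell/b$ for all $j$. Then*

$$\frac1n\,\mathrm E\,\mathrm{KL}(\check\mu\,\|\,\mu)\le\frac{C\omega^2\ell}{b^2}\Big\{\frac{\epsilon p}{n\sigma_P^2}+\sum_{i=1}^p\lambda_i\,\epsilon^{\max(1,\;cb^2\lambda_i)}\Big\}.\tag{4.1}$$

*If $\sigma_B=0$, the same bound holds for $\frac12\mathrm E\|\check m-m\|_R^2$.*

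The $i$th eigenvector carries a fraction $\lambda_i/p$ of the heritability. In (4.1) this share is discounted exponentially in $\lambda_i$, as it would be by a majority vote among $\lambda_i$ identical SNPs. The theorem does not require any two SNPs to be strongly correlated.

### 4.2. Lower bounds

Take $\Pi=\mathcal N(0,(h^2/p)I)$ and $a=nh^2/p$. Define

$$\mathcal E:=\inf_{u(\cdot)}\ \sup\ \mathrm E\|u(\tilde\beta)-m\|_R^2,\qquad\tau(L):=\frac1p\sum_{\lambda_i<L}\lambda_i,$$

where the supremum is over rules for choosing the wrong values. Let $\mathcal M$ be the increase in Bayes risk when each statistic is instead missing, independently with probability $2\epsilon$.

**Proposition 4.2.**

*(a) For every $R$ and $L>0$, $\ \mathcal E\ge\frac12\mathcal M\ge\frac14h^2\{\tau(L)-2bL-1/a\}$.*

*(b) If $R$ consists of independent blocks of SNPs in perfect LD, so that its nonzero eigenvalues are the block sizes, then*

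$$\mathcal E\ge\frac{a}{1+a}\cdot\frac{h^2}{8p}\sum_i\lambda_i\,\epsilon^{4b^2\lambda_i}.$$

*(c) If $R=I$, then $\mathcal E\ge c\,\dfrac a{1+a}\,h^2\epsilon\ell$.*

Part (b) matches the exponential decay in (4.1), up to the constant in the exponent. Part (c) shows that (3.2) has the optimal order for this prior when $R=I$ and $a\ge1$. Indeed, any distribution with mean $u$ has divergence at least $\frac n2\|u-m\|_R^2$ from $\mu$.

**Corollary 4.3.** *For this prior, fix $h^2$ and let $n/p\to\infty$ along any sequence of LD matrices. Then $\mathcal E\to0$ for every $\epsilon<1/2$ if and only if $\tau(L)\to0$ for every $L$. In that case (2.4), with the bounds of Theorem 4.1, attains this limit.*

## 5. Practical issues

### 5.1. Small errors at every SNP

Statistics computed on slightly different individuals are all slightly wrong. Suppose that $\tilde\beta_j=\hat\beta_j+d_j$ off $O$, with arbitrary $d_j$. The proof of Proposition 2.1 shows that the bounds on $\mathrm E\,\mathrm{KL}(\check\mu\|\mu)$ then increase by at most $2n\sum_jB_j\mathrm E|d_j|$. No knowledge of the sample overlaps is needed.

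### 5.2. The error rate

A SNP in $O$ may report its true value. So an upper bound on the error rate is enough, and the rate may vary among SNPs below that bound.

### 5.3. Computation

The quadratic program (2.4) can be solved in polynomial time, and for diagonal $D$ it inherits any band structure of $R$. For other priors (2.2) is still convex, but each gradient is a posterior mean. We make no claim about running time in that case, or for the last step of the estimator in Theorem 3.4.

## 6. Discussion

Under (1.1) and (1.2), bounding the posterior means protects an RSS analysis whatever the LD. Strong LD, which makes the unrepaired likelihood fragile, is also what allows errors to be corrected.

The results have limits. They treat $R$ as known, and they need the positions of the errors to be independent, so a fault that affects a whole region is not covered. They control aggregate losses rather than each inclusion probability. We do not know whether $\Lambda$ in (3.4) can be replaced by $\ell$, and the exponent $1/4$ in Theorem 3.4 is unlikely to be optimal. We have not tested the method on data.

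## Appendix A: Proofs

Throughout, $G$ is a standard normal vector and $\bar\Phi$ is the normal upper tail function. We use three standard facts.

- **(G1)** $\mathrm{Var}f(G)\le\mathrm E\|\nabla f(G)\|^2$. If $f$ is 1-Lipschitz and centered, then $\mathrm Ee^{sf(G)}\le e^{s^2/2}$.
- **(G2)** If a set has normal measure $\bar\Phi(y)$, its $s$-neighborhood has measure at least $\bar\Phi(y-s)$ [Borell (1975)].
- **(G3)** A vector $X$ with law $\nu$ can be coupled to $G$ so that $\mathrm E\|X-G\|^2\le2\,\mathrm{KL}(\nu\|\mathcal N(0,I))$ [Talagrand (1996)].

Let $\mathrm{clip}_t$ truncate each coordinate to $[-t,t]$, and put $\mathrm{soft}_t(y):=y-\mathrm{clip}_t(y)$.

### A.1. Two lemmas

The first lemma is a form of the contraction principle [Ledoux and Talagrand (1991)]. Cohen and Peng (2015) use that principle in a similar way for $\ell_1$ row sampling.

**Lemma A.1.** *For weights $w_j\ge0$, fair signs $\eta_j$ and any real function $\Psi$,*

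$$\mathrm E\sup_x\Big\{\sum_jw_j\eta_j|x_j|+\Psi(x)\Big\}\le\mathrm E\sup_x\Big\{\sum_jw_j\eta_jx_j+\Psi(x)\Big\}.$$

*Proof.* Treat one coordinate at a time, absorbing the others into $\Psi$. Twice the average over $\eta_j$ on the left is

$$\sup_{x,x'}\{w_j(|x_j|-|x_j'|)+\Psi(x)+\Psi(x')\}.$$

Bound $|x_j|-|x_j'|$ by $|x_j-x_j'|$. By symmetry in $x$ and $x'$, the absolute value can then be dropped. ∎

**Lemma A.2.** *If $Y$ is an odd, $\alpha$-Lipschitz real function of $G$, then $\mathrm E\,\mathrm{soft}_t(Y)^2\le e^{-t^2/2\alpha^2}\,\mathrm EY^2$.*

*Proof.* Let $s\ge0$. The $(t/\alpha)$-neighborhood of $\{Y>s+t\}$ lies in $\{Y>s\}$, which has measure at most $1/2$. Also $\bar\Phi(y+z)\le e^{-z^2/2}\bar\Phi(y)$ for $y,z\ge0$. So (G2) gives

$$\Pr(Y>s+t)\le e^{-t^2/2\alpha^2}\Pr(Y>s).$$

Integrate against $4s\,ds$ and use the symmetry of $Y$. ∎

### A.2. Proof of Proposition 2.1

Put $x:=\check\beta-\hat\beta$. Let $\xi_j=1$ for $j\in O$ and $\xi_j=-1$ otherwise. By (2.3), $x_j\check m_j\le\xi_jB_j|x_j|$ for every $j$. Since

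$$n^{-1}\mathrm{KL}(\check\mu\|\mu)=x^\top\check m-F(\hat\beta+x)+F(\hat\beta),$$

we obtain

$$\frac1n\mathrm{KL}(\check\mu\|\mu)\le\sup_x\Big\{\sum_j\xi_jB_j|x_j|-F(\hat\beta+x)+F(\hat\beta)\Big\}.\tag{A.1}$$

The right side does not involve the wrong values. With the small errors of Section 5.1, (2.3) gives $x_j\check m_j\le-B_j|x_j|+2B_j|d_j|$ off $O$, which adds at most $2\sum_jB_j|d_j|$ to (A.1).

The vector $\xi$ has the same law as the vector equal to $\eta$ on $T$ and to $-1$ elsewhere. Apply Lemma A.1 given $T$. The expectation of (A.1) is then at most

$$\mathrm E\sup_x\Big\{\sum_{j\in T}\eta_jB_jx_j-\sum_{j\notin T}B_j|x_j|-F(\hat\beta+x)+F(\hat\beta)\Big\}.$$

Suppose $\nu$ has mean $u\in\mathcal F$. The two sums together are at most $x^\top u$. The Gibbs variational inequality gives

$$F(\hat\beta+x)-F(\hat\beta)=\frac1n\log\int e^{nx^\top\beta}\,d\mu\ge x^\top u-\frac1n\mathrm{KL}(\nu\|\mu).$$

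So the supremum is at most $n^{-1}\mathrm{KL}(\nu\|\mu)$. ∎

### A.3. Proof of Theorem 3.1

Write $\beta_j=\chi_j(U_j)$ with independent uniform $U_j$, and take $(T,\eta)$ independent of everything else. Define $\beta'_j:=\chi_j(U_j')$ as follows.

- If $j\in T$, draw $U_j'$ afresh, uniformly from $(1-\epsilon,1)$ when $\eta_j=1$ and from $(0,\epsilon)$ when $\eta_j=-1$.
- If $j\notin T$, keep $U_j'=U_j$ when $U_j\in[\epsilon,1-\epsilon]$. Otherwise draw it afresh, uniformly from that interval.

Let $\nu$ be the law of $\beta'$ given $(\hat\beta,T,\eta)$. Its $j$th mean is $\eta_jB_j$ on $T$, and $|\beta_j'|\le B_j$ almost surely off $T$. So its mean lies in $\mathcal F$.

Condition on $(T,\eta)$, and compare the laws of $(\beta',\hat\beta)$ and $(\beta,\hat\beta)$. They have the same second marginal, so their divergence is the expectation of $\mathrm{KL}(\nu\|\mu)$. Now apply the chain rule in the other order. Given $\beta'$, the law of $\hat\beta$ is a mixture of the laws $\mathcal N(R\beta,R/n)$. Convexity of the divergence therefore gives

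$$\mathrm E\,\mathrm{KL}(\nu\|\mu)\le\mathrm E\,\mathrm{KL}\big(\mathrm{Law}(\beta'\mid T,\eta)\,\|\,\Pi\big)+\frac n2\,\mathrm E\|\beta'-\beta\|_R^2.$$

The density of $\beta_j'$ relative to its prior is at most $1/\epsilon$ on $T$ and $1/b$ off $T$. So the first term is at most $p\{2\epsilon\ell+b\log(1/b)\}\le2\epsilon p\log(e/\epsilon)$.

Unconditionally, the differences $\beta_j'-\beta_j$ are independent and centered. Hence $\mathrm E\|\beta'-\beta\|_R^2=\sum_j\mathrm E(\beta_j'-\beta_j)^2$. A coordinate is redrawn with probability at most $4\epsilon$. In either kind of redraw, the old and new values are independent and centered, with second moments at most $\epsilon^{-1}\int_{1-\epsilon}^1\chi_j^2$. The sum is therefore at most $4h_\epsilon^2$, and Proposition 2.1 gives (3.2). ∎

### A.4. Proof of Corollary 3.2

Let $d$ be the rank of $R$, and put $y:=(R^+)^{1/2}\hat\beta$, where $R^+$ is the pseudoinverse. On the column space of $R$ we have $y\mid\beta\sim\mathcal N(R^{1/2}\beta,I_d/n)$.

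By convexity, the law of $(\beta',y)$ has divergence at most $\mathcal K$ from that of $(\beta,y)$. The chain rule and (G3) give a vector $y'$ with $y'\mid\beta'\sim\mathcal N(R^{1/2}\beta',I_d/n)$ and $\mathrm E\|y-y'\|^2\le2\mathcal K/n$.

Every nonnegative variable $X$ satisfies $\mathrm E(X-\sqrt{\mathrm EX^2})^2\le2\,\mathrm{Var}X$. With (G1), this shows that $\|y\|$ is within $\sqrt{2/n}$ of $Z:=(\|\beta\|_R^2+d/n)^{1/2}$ in $L^2$. The same holds for $\|y'\|$ and the corresponding $Z'$. Thus $\mathrm E(Z'-Z)^2\le\delta^2$. Finally, use $|Z'^2-Z^2|\le|Z'-Z|(2Z+|Z'-Z|)$ and the Cauchy–Schwarz inequality. ∎

### A.5. Proof of Theorem 3.3

Put $s_j^2:=\mathrm{Var}(m_j)$, and let $B_j=\theta s_j/b$ for any $\theta>0$. Taking $\nu$ to be a translate of $\mu$ in (2.5) gives

$$\mathrm E\big[\|\check m-m\|_\Gamma^2\mid\hat\beta\big]\le\mathrm E_{\mathcal F}\min_{u\in\mathcal F}\|u-\Gamma^{-1}\hat\beta\|_\Gamma^2.\tag{A.2}$$

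The vector $m$ is centered normal with covariance $D-\Gamma^{-1}/n\preceq D$. It follows that

$$\sum_j\frac{s_j^2}{nD_{jj}}=\frac{\mathrm{tr}(R\Gamma^{-1})}n=\mathrm{mmse}(n)\le h^2,\qquad\sum_j\Gamma_{jj}s_j^2\le(1+a)\,\mathrm{mmse}(n).$$

Split $m=m^\circ+r$, where $m_j^\circ:=\mathrm{clip}_{\theta s_j}(m_j)$. Choose $u_j=\eta_jB_j$ on $T$ and $u_j=m_j^\circ/b$ elsewhere, so that $u\in\mathcal F$. Given $m$, the coordinates of $u-m^\circ$ are independent and centered, with variances $2\epsilon B_j^2+2\epsilon(m_j^\circ)^2/b$. Therefore

$$\mathrm E\|u-m\|_\Gamma^2\le2\epsilon b^{-2}(\theta^2+1)(1+a)\,\mathrm{mmse}(n)+\mathrm E\|r\|_\Gamma^2.$$

For any fixed vector $w$, (G1) gives $\mathrm{Var}(w^\top r)\le2\bar\Phi(\theta)\sum_jw_j^2D_{jj}$. Since $r$ is centered and $2\bar\Phi(\theta)\le e^{-\theta^2/2}$, we get $\mathrm E\|r\|_R^2\le e^{-\theta^2/2}h^2$. Lemma A.2 gives $\mathrm Er_j^2\le e^{-\theta^2/2}s_j^2$, so $\sum_j\mathrm Er_j^2/(nD_{jj})$ has the same bound. Hence the expectation of the right side of (A.2) is at most

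$$2\epsilon b^{-2}(\theta^2+1)(1+a)\,\mathrm{mmse}(n)+2e^{-\theta^2/2}h^2.\tag{A.3}$$

Set $\theta^2=2\Lambda$. Since $\Lambda\ge\log2$, we have $4\Lambda+4\le10\Lambda$. Together with $R\preceq\Gamma$, this gives (3.4). ∎

### A.6. Proof of Theorem 3.4

The next lemma is a perturbed version of the identity between mutual information and Bayes risk of Guo, Shamai and Verdú (2005).

**Lemma A.3.** *Suppose the prior is supported on a compact set $A$ on which $\|\beta\|_R\le\rho$. Let $x$ be any integrable random vector, and put $\Delta:=\mathrm E\sup_{\beta\in A}|x^\top\beta|$. There is a function $\bar m$ of $\hat\beta+x$, not depending on the law of $x$, with $\|\bar m\|_R\le\rho$ and*

$$\mathrm E\|\bar m-\beta\|_R^2\le\mathrm{mmse}((1-t)n)+6\Delta/t+8\rho\sqrt{\Delta/t}.$$

*Proof.* Take $G$ independent of everything else. For $0<s<n$ define

$$\Psi_s(u):=\log\int e^{u^\top\beta-s\|\beta\|_R^2/2}\,\Pi(d\beta),$$

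$$u_s:=s\hat\beta+\sqrt{\frac{s(n-s)}n}\,R^{1/2}G,\qquad w_s:=\hat\beta-R\beta-\sqrt{\frac s{n(n-s)}}\,R^{1/2}G.$$

Then $u_s/s$ follows (1.1) at sample size $s$. The vector $w_s\sim\mathcal N(0,R/(n-s))$ is independent of $(\beta,u_s)$.

Put $m_s:=\nabla\Psi_s(u_s+sx)$ and $g(s):=\mathrm E\Psi_s(u_s+sx)$. We have $\partial_s\Psi_s=-\frac12\{\|\nabla\Psi_s\|_R^2+\mathrm{tr}(R\nabla^2\Psi_s)\}$. Differentiating $g$ and integrating by parts in $G$ gives

$$g'(s)=\mathrm E\,m_s^\top(R\beta+x+w_s)-\tfrac12\mathrm E\|m_s\|_R^2.$$

Let $g_0$ denote $g$ in the case $x=0$. In that case $m_s$ is the Bayes estimate at sample size $s$, and is independent of $w_s$. Subtracting the two identities gives

$$\mathrm E\|m_s-\beta\|_R^2=\mathrm{mmse}(s)+2(g_0-g)'(s)+2\,\mathrm E\,m_s^\top(x+w_s).\tag{A.4}$$

Here $|g-g_0|\le n\Delta$ and $\mathrm E\,m_s^\top x\le\Delta$. For $z>0$, convexity gives

$$z\,\mathrm E\,m_s^\top w_s\le\mathrm E\Psi_s(u_s+sx+zw_s)-\mathrm E\Psi_s(u_s+sx)\le2n\Delta+\frac{z^2\rho^2}{2(n-s)}.$$

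The last step removes $sx$ from both terms and then applies Jensen's inequality to the average over $w_s$. Optimizing $z$ gives $\mathrm E\,m_s^\top w_s\le2\rho\sqrt{n\Delta/(n-s)}$.

Let $\bar m$ be the average of $m_s$ over $G$ and over $s\in[(1-t)n,n]$. Averaging (A.4) proves the lemma, because the loss is convex and $\mathrm{mmse}$ is nonincreasing. ∎

To prove the theorem, put $H:=p\omega^2$, $\kappa:=1/(n\omega^2)$ and $\Gamma:=R+\kappa I$. Repair the data as in Section A.5, using the working prior $\mathcal N(0,\omega^2I)$ and $\theta^2=2\ell$. Let $x:=\check\beta-\hat\beta$.

The right side of (A.2) is convex in $\hat\beta$. Within each component of $\Pi$, adding independent centered normal noise to $\hat\beta$ produces its law under the working prior. By Jensen's inequality, (A.3) for the working prior therefore remains a valid bound. The Bayes risk of the working prior is $\omega^2\sum_i\lambda_i/(1+a\lambda_i)$, which is at most $H/(1+a)$ by concavity. Hence

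$$\mathrm E\|x\|_{\Gamma^{-1}}^2\le C\epsilon\ell H.$$

Let $A$ be the set on which both $\|\beta\|_R^2$ and $\|\beta\|^2$ are at most $\rho^2:=8\ell H$. Either of these quadratic forms $q$ satisfies $\mathrm Ee^{q/4H}\le\sqrt2$, so $\Pi(A^c)\le3\epsilon^2$. Apply Lemma A.3 conditionally on $\beta\in A$. On $A$ we have $\|\beta\|_\Gamma\le\rho\sqrt{1+\kappa}$, so

$$\Delta\le C\ell H\sqrt{\epsilon(1+\kappa)}.$$

The conditional Bayes risk, multiplied by $\Pi(A)$, is at most the unconditional one. The event $A^c$ contributes at most $C\epsilon H$, by the Cauchy–Schwarz inequality.

The risk thus exceeds $\mathrm{mmse}((1-t)n)$ by at most $C\ell H(y+\sqrt y)$, where $y:=\sqrt{\epsilon(1+\kappa)}/t$. This proves the theorem if $y\le1$. If $y>1$, the bound follows directly from $\|\bar m\|_R\le\rho$. ∎

### A.7. Proof of Theorem 4.1

Now put $\kappa:=1/(n\sigma_P^2)$ and $\Gamma:=R+\kappa I$. Let $d_t(y)$ be the distance from $y$ to $[-t,t]^p$ in the norm $\|\cdot\|_\Gamma$.

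The main step bounds this distance without any dependence on the largest eigenvalue. Its successive corrections resemble the golfing scheme of Gross (2011), but run through spectral scales and reuse the same randomness.

**Lemma A.4.** *Let $\zeta_j=A_jf(G_j)$, where $f$ is odd and 1-Lipschitz, and the $A_j\in[0,1]$ are independent of each other and of $G$. Suppose $\mathrm E\zeta_j^2\le2\epsilon$ and $\mathrm Ee^{s\zeta_j}\le e^{vs^2/2}$ for all $s$. If $t^2L\ge16$, then*

$$\mathrm E\,d_t(\zeta)^2\le4\epsilon\sum_{\lambda_i<L}(\lambda_i+\kappa)+256\,v\,(L+\kappa)\sum_{\lambda_i\ge L}e^{-t^2\lambda_i/8v}.$$

*Proof.* For $k\ge0$ put $L_k:=8^kL$ and $t_k:=2^{-k-1}t$. Let $P_k$ project onto the eigenvectors of $R$ with eigenvalue at least $L_k$. Since $R$ has unit diagonal, $(P_k)_{jj}\le1/L_k$.

Define $r_0:=\zeta$ and $r_{k+1}:=\mathrm{soft}_{t_k}(P_kr_k)$. Eventually $P_k=0$, so

$$\zeta=\sum_k\mathrm{clip}_{t_k}(P_kr_k)+\sum_k(I-P_k)r_k.$$

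The first sum lies in $[-t,t]^p$, and it remains to bound the second. The coordinates of $\zeta$ are independent and centered, so

$$\mathrm E\|(I-P_0)\zeta\|_\Gamma^2\le2\epsilon\sum_{\lambda_i<L}(\lambda_i+\kappa).\tag{A.5}$$

Given $A$, each $r_k$ is an odd 1-Lipschitz function of $G$. So $(P_kr_k)_j$ is odd and $L_k^{-1/2}$-Lipschitz. For $k\ge1$ we have $t_k^2L_k/2\ge4$, and Lemma A.2 gives $\mathrm E\|r_{k+1}\|^2\le\mathrm E\|r_k\|^2/32$. Also $\|(I-P_k)r_k\|_\Gamma^2\le8^k(L+\kappa)\|r_k\|^2$. By Minkowski's inequality,

$$\mathrm E\Big\|\sum_{k\ge1}(I-P_k)r_k\Big\|_\Gamma^2\le32(L+\kappa)\,\mathrm E\|r_1\|^2.\tag{A.6}$$

The variable $(P_0\zeta)_j$ is sub-Gaussian with variance parameter $v(P_0)_{jj}$. Integrating its tail gives

$$\mathrm E(r_1)_j^2\le4v\,\psi\big((P_0)_{jj}\big),\qquad\psi(y):=y\,e^{-t^2/(8vy)}.$$

The function $\psi$ is convex, with $\psi(0)=0$. Let $U$ be the matrix of eigenvectors of $R$. Then $(P_0)_{jj}=\sum_{\lambda_i\ge L}(\lambda_iU_{ji}^2)\lambda_i^{-1}$, and the weights $\lambda_iU_{ji}^2$ sum to at most $R_{jj}=1$. Applying Jensen's inequality and summing over $j$ gives

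$$\mathrm E\|r_1\|^2\le4v\sum_{\lambda_i\ge L}e^{-t^2\lambda_i/8v}.$$

Combine this with (A.5) and (A.6). ∎

We turn to the theorem. The prior is a convolution with $\mathcal N(0,\sigma_P^2I)$, so $\mu$ is a mixture of normal laws with covariance $\Gamma^{-1}/n$. Jensen's inequality gives

$$F(\hat\beta+x)-F(\hat\beta)\ge x^\top m+\tfrac12\|x\|^2_{\Gamma^{-1}}.$$

Insert this in (A.1), and write $B$ for the common bound. Split $\xi_j=(\xi_j+b)-b$, where $\xi_j+b$ is centered. Each of the following changes to the centered part can only increase the expected supremum.

1. Replace $\xi_j+b$ by $\xi_j-\xi_j'$, where $\xi'$ is an independent copy (Jensen's inequality). This difference has the law of $2A_j\eta_j$, with $A_j\sim\mathrm{Bernoulli}(2\epsilon(1-\epsilon))$.
2. Replace $\eta_j|x_j|$ by $\eta_jx_j$ (Lemma A.1).
3. Replace $\eta_j$ by $\mathrm{clip}_1(G_j)/c_0$, where $c_0:=\mathrm E|\mathrm{clip}_1(G_j)|>1/2$ (Jensen's inequality).

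Put $\zeta_j:=A_j\,\mathrm{clip}_1(G_j)$. These steps yield

$$\begin{aligned}\frac1n\mathrm E\,\mathrm{KL}(\check\mu\|\mu)&\le\mathrm E\sup_x\Big\{x^\top\Big(\frac{2B}{c_0}\zeta-m\Big)-bB\|x\|_1-\tfrac12\|x\|^2_{\Gamma^{-1}}\Big\}\\&\le\tfrac12\,\mathrm E\,d_{bB}\Big(\frac{2B}{c_0}\zeta-m\Big)^2\\&\le16B^2\,\mathrm E\,d_{b/8}(\zeta)^2+\mathrm E\,d_{bB/2}(m)^2.\end{aligned}$$

Set $L:=2048/b^2$ and $W:=\sum_i(\lambda_i+\kappa)\,\epsilon^{\max(1,\lambda_i/L)}$.

For the first term, note that $\mathrm Ee^{s\zeta_j}\le1+2\epsilon(\cosh s-1)$. When $|s|\le\ell/2$, this is at most $1+\sqrt\epsilon\,s^2\le e^{s^2/\ell}$. Otherwise $\mathrm Ee^{s\zeta_j}\le e^{|s|}\le e^{2s^2/\ell}$. So Lemma A.4 applies with $v=4/\ell$ and $t=b/8$, for which $t^2/8v=\ell/L$. It gives $\mathrm E\,d_{b/8}(\zeta)^2\le CW$.

For the second term, recall that $m=\mathrm E(\beta\mid\hat\beta)$, and that $\beta$ is conditionally normal with covariance at most $\omega^2I$. The function $d_t^2$ is convex. With $\theta:=\sqrt{2\ell}$ we have $bB/2\ge2\theta\omega$, so Jensen's inequality gives

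$$\mathrm E\,d_{bB/2}(m)^2\le\omega^2\,\mathrm E\,d_{2\theta}(G)^2\le\omega^2\,\mathrm E\,d_\theta(\mathrm{soft}_\theta G)^2.$$

The coordinates of $\mathrm{soft}_\theta G$ have variance at most $\epsilon$, by Lemma A.2. By (G1), Lemma A.4 applies with $v=1$ and $t=\theta$. It bounds this term by $C\omega^2W$.

The total is at most $C\omega^2\ell b^{-2}W$. The part of $W$ involving $\kappa$ is at most $\kappa\epsilon p$, which gives (4.1). If $\sigma_B=0$, then $\mathrm{KL}(\check\mu\|\mu)=\frac n2\|\check m-m\|_\Gamma^2$, which gives the last claim. ∎

### A.8. Proofs of Proposition 4.2 and Corollary 4.3

We use a two-point bound. If $(m,\tilde\beta)$ and $(m',\tilde\beta)$ have the same law, then every estimator $u$ satisfies

$$\mathrm E\|u(\tilde\beta)-m\|_R^2\ge\tfrac14\mathrm E\|m-m'\|_R^2.\tag{A.7}$$

*(a)* Form a set $O'$ by selecting each SNP outside $O$ with probability $\epsilon/(1-\epsilon)$. Then $T:=O\cup O'$ contains each SNP independently with probability $2\epsilon$. Draw $\hat\beta'$ from the conditional law of $\hat\beta$ given its entries outside $T$. Report $\hat\beta'$ on $O$ and $\hat\beta$ elsewhere.

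Exchanging $(\hat\beta,O)$ with $(\hat\beta',O')$ preserves both the joint law and the report. So (A.7) gives $\mathcal E\ge\mathcal M/2$.

By Markov's inequality, $|T^c|\le2bp$ with probability at least $1/2$. For such $T$, the conditional mean of $R^{1/2}m$ given $\hat\beta_{T^c}$ lies in a fixed subspace of dimension at most $2bp$. Its expected squared error is thus at least the sum of all but the largest $\lfloor2bp\rfloor$ eigenvalues of $\mathrm{Var}(R^{1/2}m)$. These eigenvalues are

$$\frac{h^2}p\cdot\frac{a\lambda_i^2}{1+a\lambda_i}\ge\frac{h^2}p\Big(\lambda_i-\frac1a\Big).$$

Keeping only the terms with $\lambda_i<L$ gives $\mathcal M\ge\frac12h^2\{\tau(L)-2bL-1/a\}$.

*(b)* The loss is a sum over independent blocks. In a block of size $\lambda$, all statistics equal one value $y$. The target is the sum of $m_j$ over the block. It is a multiple of $y$, with variance at least $(h^2/p)\lambda a/(1+a)$.

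Suppose at least half of the block lies in $O$. Choose $\lfloor\lambda/2\rfloor$ of these SNPs at random to report one independent copy $y'$ of $y$. If $\lambda$ is odd, choose one more to report $0$. On this event the law of the report is symmetric in $y$ and $y'$. So (A.7), applied conditionally, bounds the error below by half the variance.

The event would have probability at least $1/2$ if $\epsilon$ were $1/2$. By the Cauchy–Schwarz inequality, its actual probability is at least $\frac14\{4\epsilon(1-\epsilon)\}^\lambda$. Finally $4\epsilon(1-\epsilon)=1-b^2\ge\epsilon^{4b^2}$, as one checks separately for $\epsilon\le1/4$ and $\epsilon>1/4$.

*(c)* Each $m_j$ is a multiple of $\hat\beta_j$, with variance $(h^2/p)\,a/(1+a)$. Standardize $\hat\beta_j$, and let $z$ satisfy $2\bar\Phi(z)=\epsilon$, so that $z^2\ge c\ell$. On $O$, report independent standard normal values conditioned to exceed $z$ in absolute value.

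A report exceeds $z$ in absolute value with probability at least $\epsilon$. Given its value, such a report is wrong with probability $1/(2-\epsilon)\in[1/2,2/3]$. The true standardized statistic then has conditional variance at least $2z^2/9$, which proves (c). ∎

For Corollary 4.3, Theorem 4.1 with $\omega^2=\sigma_P^2=h^2/p$ gives, for every $L$,

$$\mathcal E\le C\ell b^{-2}\big\{\epsilon p/n+h^2\tau(L)+h^2\epsilon^{cb^2L}\big\}.$$

This proves sufficiency. Conversely, suppose $\tau(L)\ge\tau_0>0$ along a subsequence. Choose $\epsilon$ so that $2bL\le\tau_0/2$, and apply Proposition 4.2(a). ∎
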